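# On the Worst-Case Mixing Time of Private Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Metropolis–Hastings chain of Roy, Wang and Tewari for private best subset selection. It is known to mix rapidly on well-behaved data, but a privacy guarantee has to cover every dataset. We ask how slow the chain can be. With $n$ bounded observations, $p$ features, model size $s$, privacy budget $\varepsilon$ and a fixed $\ell_1$-radius, the logarithm of the worst-case mixing time is of order $n\varepsilon/s+\sqrt{n\varepsilon\log(p/s)}$. Thus the chain mixes in time subexponential in $n\varepsilon$ on every design, and in the worst case a larger model size makes it faster. We find the leading constant whenever one of the two terms dominates: after normalization it is $1/2$ for the first and $2-\sqrt2$ for the second. Finally, under Gap-ETH, no sampler for the same distribution improves the square-root exponent by more than a constant factor.

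## 1 Introduction

We study the cost of sampling a private model from the data $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^p\times\mathbb R$. Write $X$ for the design matrix and $y$ for the response vector. Roy, Wang and Tewari (2024) release a set $\gamma\subset[p]$ of size $s$ drawn from

$$\pi(\gamma)\propto\exp\Big\{-\frac{\varepsilon}{\Delta_K}\min_{\|\theta\|_1\le K}\|y-X_\gamma\theta\|_2^2\Big\},\qquad \Delta_K=(r+x_{\max}K)^2, \tag{1}$$

where $|y_i|\le r$ and $\|x_i\|_\infty\le x_{\max}$. They sample from $\pi$ with the *double swap* chain, which exchanges one selected feature for one unselected feature.

They prove that this chain mixes in polynomial time with high probability, under a linear model with eigenvalue, correlation and margin conditions. They also show that the mixed chain is approximately private. To apply the second fact with a run length fixed in advance, one needs the mixing time on *all* bounded datasets. This is the quantity we study.

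The answer is governed by

$$B=\frac{n\varepsilon\,x_{\max}^2K^2}{\Delta_K},\qquad R=\frac{n\varepsilon\, r^2}{\Delta_K},\qquad \ell=\log\frac ps,\qquad \Gamma=\frac{B}{2s}+(2-\sqrt2)\sqrt{B\ell}. \tag{2}$$

Both $B$ and $R$ are at most $n\varepsilon$, and both are of that order when $K,r,x_{\max}$ are fixed. Our contributions are as follows.

1. We show that the chain mixes in time $e^{(1+o(1))\Gamma}$ on every bounded dataset. The reason is the $\ell_1$-constraint in (1), which was introduced only to bound the sensitivity.
2. We construct datasets that attain each of the two terms of $\Gamma$, including its constant. For general $K$, we show that the worst-case exponent is of order $\min\{R,\Gamma\}$.
3. We prove under Gap-ETH that an exponent of order $\sqrt{B\ell}$ is necessary for any algorithm that samples approximately from (1).

In summary, the worst-case cost of the chain follows a square-root law once $s$ exceeds $\sqrt{B/\ell}$, and this law is a property of the mechanism itself.

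### 1.1 Comparison with Prior Related Works

Polynomial-time samplers over sparse models are known under conditions on the design (Yang et al., 2016; Pollard and Yang, 2019; Roy et al., 2024; Kumar et al., 2026). Obstructions to local algorithms are known for Gaussian designs (Gamarnik and Zadik, 2017; Chen et al., 2024). None of these results covers arbitrary data.

Prastakos et al. (2025) observe that the privacy guarantee for the double swap chain rests on an event that holds only with high probability. Bertazzi et al. (2025) transfer privacy from a target to a chain by assuming convergence that is uniform over datasets. We prove such convergence for (1). Gu and Cai (2026) obtain efficient support recovery with worst-case privacy from a different mechanism, based on the Lasso.

To our knowledge, the only earlier ways to sample from (1) with a guarantee on all data are enumeration and the generic perturbation bound of Holley and Stroock (1987). Table 1 compares them with our result. The closest result in spirit is the sharp worst-case exponent of Daeijavad and Asoodeh (2026) for non-convex projected Langevin Monte Carlo, which grows at least linearly in the scale of the potential.

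*Table 1: Cost of sampling from (1) for fixed $K,r,x_{\max}$, up to polynomial factors.*

| Method | Datasets | Cost |
|---|---|---|
| Double swap (Roy et al., 2024) | regular design, strong signal | polynomial |
| Enumeration | all | $\exp\Theta(s\ell)$ |
| Double swap, perturbation bound | all | $\exp O(n\varepsilon)$ |
| Double swap, **this paper** | all | $\exp\Theta(n\varepsilon/s+\sqrt{n\varepsilon\ell})$ in the worst case |

Our proof uses several known ideas. Maurey's sparsification (Pisier, 1981) underlies enumeration algorithms (Barman, 2015), and sparsification has been used to connect sublevel sets of neural network losses (Kuditipudi et al., 2019). Boolean relaxations of subset selection and their rounding appear in Pilanci et al. (2015) and Askari et al. (2021). Dong et al. (2015) relate such relaxations to the minimax concave penalty. Our rounding step is in the spirit of Bansal (2019), and Lemma 3 is a weighted second moment bound of the kind used for spread measures (Mossel et al., 2022).

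## 2 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$$
for all neighbors $D,D'$ and all events $E$. We make a single assumption on the data.

**Assumption 1.** Every record satisfies $|y_i|\le r$ and $\|x_i\|_\infty\le x_{\max}$.

Under this assumption, an exact draw from (1) is an instance of the exponential mechanism (McSherry and Talwar, 2007) and is $(\varepsilon,0)$-DP (Roy et al., 2024). Throughout, $p\ge3s$, and $C$ denotes a universal constant whose value may change.

## 3 Best Subset Selection

### 3.1 The Constrained Score

Let $\Omega$ be the collection of $s$-subsets of $[p]$, and let $U$ be the uniform distribution on it. Put $\tilde y=y/r$ and $\tilde X=X/x_{\max}$, so that all entries lie in $[-1,1]$. For $S\subset[p]$ of any size, define

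$$Q(\theta)=\frac1n\big\|\sqrt R\,\tilde y-\sqrt B\,\tilde X\theta\big\|_2^2,\qquad H(S)=\min\{Q(\theta):\|\theta\|_1\le1,\ \operatorname{supp}\theta\subset S\}.$$

Then $\pi(\gamma)=U(\gamma)e^{-H(\gamma)}/Z$, where $Z=\mathbb E_Ue^{-H}$. The function $H$ is nonincreasing under inclusion and takes values in $[0,R]$. The Hessian of $Q$ is $2B$ times the Gram matrix of the vectors $a_j=\tilde X_j/\sqrt n$, and $\|a_j\|_2\le1$.

**Lemma 1 (Maurey).** For every $S$ and every integer $m\ge1$, there is $\kappa\subset S$ with $|\kappa|\le m$ and $H(\kappa)\le H(S)+B/m$.

### 3.2 Two Regimes of the Mechanism

The two terms of $\Gamma$ are comparable when $s\asymp\sqrt{B/\ell}$. This model size also has a statistical meaning.

**Proposition 1.** Under Assumption 1, the following hold.

(a) If $s\ge2$, then $\max_\gamma\pi(\gamma)\le e^{B/(s-1)^2}/(p-s)$.

(b) For every integer $1\le m\le s$ and $u>0$, with $\pi$-probability at least $1-e^{-u}$,
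$$H(\gamma)\le H([p])+B/m+m(\ell+1)+u.$$

By (a), the mechanism can concentrate on one model only if $s\lesssim\sqrt{B/\ell}$. By (b), when $s\gtrsim\sqrt{B/\ell}\ge1$, its output comes within $O(\sqrt{B\ell})$ of the constrained Lasso fit on all $p$ features, however large $s$ is. The first regime is thus the one for exact recovery. The second is the one for selecting a predictive set of features without assumptions on the design.

## 4 Sampling through MCMC

Write $\gamma\sim\gamma'$ if $|\gamma\setminus\gamma'|=1$. As in the analysis of Roy et al. (2024), we use the lazy double swap chain $(\gamma_t)$, whose transitions are

$$P(\gamma,\gamma')=\frac{1}{2s(p-s)}\min\Big\{1,\frac{\pi(\gamma')}{\pi(\gamma)}\Big\},\qquad\gamma\sim\gamma'.$$

Each step solves one convex quadratic program in $s$ variables.

### 4.1 Mixing Time and Approximate DP

Let $\tau_\eta$ be the time needed to come within total variation distance $\eta$ of $\pi$ from the worst initial state. Let $\tau^*$ be the supremum of $\tau_{1/4}$ over all datasets of size $n$ that satisfy Assumption 1.

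Let $\mathsf{Gap}$ be the spectral gap of $P$. We use two standard bounds (Levin and Peres, 2017, Chapters 7 and 12):

$$\tau_\eta\le\Big\lceil\frac{\log(1/\min_\gamma\pi(\gamma))+\log(1/\eta)}{\mathsf{Gap}}\Big\rceil,\qquad \tau_{1/4}\ge\frac{\pi(A)}{4\pi(\partial A)}\quad\text{if }0<\pi(A)\le\tfrac12. \tag{3}$$

Here $\partial A$ is the set of states of $A$ with a neighbor outside $A$. In our case $\log(1/\min_\gamma\pi(\gamma))\le s\log p+n\varepsilon$.

If $t\ge\tau_\eta$ on every dataset, then $\gamma_t$ is $(\varepsilon,(1+e^\varepsilon)\eta)$-DP (Roy et al., 2024; Bertazzi et al., 2025).

### 4.2 Worst-Case Mixing of MCMC

**Theorem 1 (Spectral gap on every dataset).** There are universal constants $m_0$ and $C$ such that, under Assumption 1, for every integer $m$ with $m_0\le m\le s$,

$$\log\frac1{\mathsf{Gap}}\le(2-\sqrt2)\sqrt{B\ell}+\frac B{2m}+\mathbb 1(m<s)\frac Bm+C\Big\{m^{-1/4}\Big(\frac Bm+m\ell\Big)+m+\log p\Big\}.$$

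Our main result shows that this bound is sharp.

**Theorem 2 (Worst-case mixing time).** Consider any sequence of parameters along which $s$, $p/s$, $n/s$ and $\min\{R,\Gamma\}/\log(p+n\varepsilon)$ tend to infinity.

(a) We have $\log\tau^*\asymp\min\{R,\Gamma\}$.

(b) Suppose that $R/\Gamma\to\infty$, which is automatic when $K,r,x_{\max}$ are fixed. Then
$$(1-o(1))\max\Big\{\frac B{2s},\,(2-\sqrt2)\sqrt{B\ell}\Big\}\le\log\tau^*\le(1+o(1))\,\Gamma .$$
In particular,
$$\log\tau^*=\begin{cases}(2-\sqrt2+o(1))\sqrt{B\ell},& \text{if } s\gg\sqrt{B/\ell},\\[2pt] (\tfrac12+o(1))\,B/s,& \text{if } s\ll\sqrt{B/\ell}.\end{cases}$$

**Where the constant comes from.** Heuristically, holding a set $S$ of useful features costs $H(S)+\ell|S|$, because a uniform model contains $S$ with probability about $e^{-\ell|S|}$. To travel between two good sets, we interpolate their coefficient vectors and sparsify along the way.

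Keeping a coefficient $v$ with probability $z$, and rescaling it by $1/z$, costs $Bv^2(1/z-1)+\ell z$. The minimum over $z$ is the minimax concave penalty. At time $t$, this penalty exceeds the interpolated cost of the endpoints by at most $2\sqrt{B\ell}\,\{1-t^{3/2}-(1-t)^{3/2}\}$. The largest value is $(2-\sqrt2)\sqrt{B\ell}$, at $t=1/2$.

This heuristic misses two points. A metastable region may contain exponentially many useful sets, so features cannot all be charged $\ell$. Also, random sparsification controls one point of the path on average, while we need all points at once. Lemmas 2 and 4 in Appendix A resolve these two problems.

**Corollary 1 (Unconditional privacy).** Let $s\ge m_0$ and $\eta\in(0,1/2)$. For every
$$t\ge (p+n\varepsilon)^Ce^{C\Gamma}\log(1/\eta),$$
the iterate $\gamma_t$ is $(\varepsilon,(1+e^\varepsilon)\eta)$-DP on all datasets of at most $n$ records that satisfy Assumption 1.

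**Remark 1.** In the setting of Theorem 2(b), the chain is much faster than enumeration when $s\gg\sqrt{B/\ell}$, and its worst case is much slower when $s\ll\sqrt{B/\ell}$. For example, take $\varepsilon=1$, $p=n^2$ and $s=n^{3/4}$. The exponent is of order $\sqrt{n\log n}$, against $n^{3/4}\log n$ for enumeration and $n$ for the perturbation bound.

**Remark 2.** Roy et al. (2024) use small constant values of $K$ in their experiments, and allow $K\asymp\sqrt s$ in their utility theorem. For the latter choice, with $r$ and $x_{\max}$ fixed, part (a) gives $\log\tau^*\asymp n\varepsilon/s$.

## 5 Hardness of Sampling

We use the randomized Gap Exponential Time Hypothesis in its bounded-occurrence form (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Assumption 2 (Gap-ETH).** There are constants $c_0>0$, $\delta_0\in(0,1)$ and $d\in\mathbb N$ for which the following problem has no bounded-error randomized algorithm with running time $O(2^{c_0N})$. Given a 3-CNF formula with $N$ clauses, in which each variable occurs in at most $d$ clauses, decide whether it is satisfiable or every assignment violates at least $\delta_0N$ clauses.

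**Theorem 3.** Under Assumption 2, there is $c>0$ such that no randomized algorithm with running time $\operatorname{poly}(n,p)\,e^{c\sqrt{B\ell}}$ samples within total variation distance $1/4$ of $\pi$ on every dataset. This holds even when $\varepsilon=K=r=x_{\max}=1$ and $\sqrt{B/\ell}\le s\le n\le p$.

On this class of inputs, the double swap chain is therefore optimal among all samplers, up to the constant in the exponent. The theorem concerns the distribution (1) and does not rule out other efficient private mechanisms.

## 6 Conclusion

The $\ell_1$-constraint that bounds the sensitivity of private best subset selection also bounds its free energy barriers, whatever the design. This gives a subexponential mixing time, with sharp constants on both sides of $s\asymp\sqrt{B/\ell}$.

Two constants remain open. At the crossover $s\asymp\sqrt{B/\ell}$, our bounds on $\log\tau^*$ differ by a factor of at most two. When $R=O(\Gamma)$, we obtain only the order of $\log\tau^*$. We have also not optimized $m_0$ and $C$, so Corollary 1 describes a rate of growth and does not give a practical run length.

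## A Proof of Main Results

Put $q=s/p=e^{-\ell}$. A uniform model contains a given $k$-set with probability $u_k=\prod_{i<k}\frac{s-i}{p-i}$, which is zero for $k>s$. Since $s(s-1)\cdots(s-k+1)\ge(s!)^{k/s}\ge(s/e)^k$, we have

$$(q/e)^k\le u_k\le q^k\qquad(k\le s). \tag{4}$$

For $|S|\le s$, let $U_S$ be uniform on $\{\gamma\in\Omega:\gamma\supset S\}$, and write $\bar f(S)=\mathbb E_{U_S}f$. We write $\|f\|$ for the norm in $L^2(U)$. Given numbers $c_j$, we write $c(T)=\sum_{j\in T}c_j$.

### A.1 Proof of the Spectral Gap Bound (Theorem 1)

We use three lemmas, proved in Appendix B. The first divides the log-density of a distribution among individual features.

**Lemma 2 (Prices).** For every distribution $\mu$ on $\Omega$, there are functions $c_j=c_j(\gamma)\in[0,\ell]$ such that, for $\gamma\sim\mu$:

(a) $\mathbb E[\mathbb 1(T\subset\gamma)e^{-c(T)}]\le(4q)^{|T|}$ for every fixed $T\subset[p]$;

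(b) with probability at least $1/2$, $e^{c(\gamma)}\le4(p+1)\mu(\gamma)/U(\gamma)$.

The second controls the completion of a random set to a full model. It holds for all $0\le s\le p$.

**Lemma 3 (Completion).** Let $(S,\omega)$ be random, with $|S|\le\min\{m,s\}$ and $\omega\ge0$. Suppose that $\mathbb E[\omega^2\mathbb 1(T\subset S)]\le\Lambda u_{|T|}$ for every $T$. Then every $g:\Omega\to\mathbb R$ satisfies $\mathbb E[\omega\,\bar g(S)]\le(2^m\Lambda)^{1/2}\|g\|$.

The third provides a path with a low barrier. Define
$$\Gamma_m=\frac B{2m}+(2-\sqrt2)\sqrt{B\ell}+Cm^{-1/4}\Big(\frac Bm+m\ell\Big).$$

**Lemma 4 (Path).** Let $m\ge m_0$, let $|S|,|S'|\le m$, and let $c:S\to[0,\ell]$ and $c':S'\to[0,\ell]$. There are pairs $(S_i,S_i')$, $0\le i\le2m$, with $S_i\subset S$ and $S_i'\subset S'$, that lead from $(S,\emptyset)$ to $(\emptyset,S')$. Each step adds or deletes at most one element, $|S_i|+|S_i'|\le m$, and
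$$H(S_i\cup S_i')+c(S_i)+c'(S_i')\le\max\{H(S)+c(S),\,H(S')+c'(S')\}+\Gamma_m .$$

**A local inequality.** For $f:\Omega\to\mathbb R$, define $g\ge0$ by
$$g(\gamma)^2=\sum_{\gamma'\sim\gamma}(f(\gamma)-f(\gamma'))^2e^{-\max\{H(\gamma),H(\gamma')\}}.$$
The Dirichlet form of the chain is then $\mathcal E(f)=\|g\|^2/\{4s(p-s)Z\}$. If $|S|<s$ and $j\notin S$, then

$$|\bar f(S)-\bar f(S\cup\{j\})|\le e^{H(S)/2}\,\bar g(S). \tag{5}$$

To see this, draw $\gamma\sim U_S$. If $j\notin\gamma$, exchange $j$ for a uniform element of $\gamma\setminus S$. By symmetry the result has law $U_{S\cup\{j\}}$. Both models contain $S$, so $H$ is at most $H(S)$ on both, and (5) follows.

**A random sequence of sets.** Suppose that $a=\min\{\pi(f=1),\pi(f=0)\}>0$. Draw $\gamma\sim\mu=\pi(\cdot\mid f=1)$ and $\gamma'\sim\mu'=\pi(\cdot\mid f=0)$ independently. Then

$$\mu,\ \mu'\le Ue^{-H}/(Za). \tag{6}$$

Let $c,c'$ be the prices that Lemma 2 gives for $\mu,\mu'$. Let $G$ be the event that its part (b) holds for both draws, so that $\mathbb P(G)\ge1/4$.

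Put $\chi=\mathbb 1(m<s)B/m$. Choose $\kappa=\kappa(\gamma)\subset\gamma$ with $|\kappa|\le m$ and $H(\kappa)\le H(\gamma)+\chi$. For this, use Lemma 1 if $m<s$, and take $\kappa=\gamma$ if $m=s$. Let $W_i$ consist of the first $i$ elements in a uniformly random ordering of $\gamma$. Define $\kappa'$ and $W_i'$ from $\gamma'$ in the same way. Apply Lemma 4 to $\kappa,\kappa'$ with the prices $c,c'$, and form the sequence

$$W_s\cup\kappa,\dots,W_0\cup\kappa,\qquad S_0\cup S_0',\dots,S_{2m}\cup S_{2m}',\qquad W_0'\cup\kappa',\dots,W_s'\cup\kappa'.$$

Call its terms $V_1,V_2,\dots$. There are at most $4s+3$ of them, each has size at most $s$, and consecutive terms differ in at most one element. The first is $\gamma$ and the last is $\gamma'$. Since $f(\gamma)-f(\gamma')=1$, inequality (5) gives

$$\frac14\le2\sum_h\mathbb E\big[\mathbb 1_G\,e^{H(V_h)/2}\,\bar g(V_h)\big]. \tag{7}$$

Put $\Lambda_0=4(p+1)e^{\chi+\Gamma_m}/(Za)$. We claim that each expectation in (7) is at most $\{(16e)^m\Lambda_0\}^{1/2}\|g\|$.

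**The middle terms.** Let $V=S_i\cup S_i'$ and $\omega^2=\mathbb 1_Ge^{H(V)}$. On $G$, (6) gives $e^{H(\kappa)+c(\kappa)}\le4(p+1)e^\chi/(Za)$, and the same bound holds for $\kappa'$. Lemma 4 therefore gives
$$\omega^2\le\Lambda_0e^{-c(S_i)-c'(S_i')}.$$
If $T\subset V$, then $T$ is a disjoint union of some $T_1\subset S_i$ and $T_2\subset S_i'$. By independence and Lemma 2(a),
$$\mathbb E[\omega^2\mathbb 1(T\subset V)]\le\Lambda_0\sum_{T_1\sqcup T_2=T}\mathbb E\big[\mathbb 1(T_1\subset\gamma)e^{-c(T_1)}\big]\,\mathbb E\big[\mathbb 1(T_2\subset\gamma')e^{-c'(T_2)}\big]\le\Lambda_0(8q)^{|T|}.$$
The left side vanishes unless $|T|\le m$. In that case the right side is at most $\Lambda_0(8e)^mu_{|T|}$ by (4). Lemma 3 now gives the claim.

**The outer terms.** Let $V=W_i\cup\kappa$ and $\omega=e^{H(\kappa)/2}\ge e^{H(V)/2}$. Fix an $i$-set $W$ with $P_W=\mathbb P(W_i=W)>0$. For $\gamma\supset W$ we have $U(\gamma)/\binom si=U_W(\gamma)/\binom pi$. Hence (6) gives, for $T\subset[p]\setminus W$,
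$$\mathbb E[\omega^2\mathbb 1(T\subset\kappa)\mid W_i=W]\le\frac{\Lambda_0}{\binom piP_W}\,U_W(\gamma\supset T).$$
Apply Lemma 3 to $\kappa\setminus W$, on the collection of $(s-i)$-subsets of $[p]\setminus W$. Averaging over $W$ and using the Cauchy–Schwarz inequality,
$$\mathbb E[\omega\,\bar g(V)]\le(2^m\Lambda_0)^{1/2}\sum_WP_W^{1/2}\Big\{\overline{g^2}(W)\Big/\binom pi\Big\}^{1/2}\le(2^m\Lambda_0)^{1/2}\|g\|.$$
The terms $W_i'\cup\kappa'$ are treated identically. This proves the claim.

Substituting the claim into (7), we obtain

$$\min\{\pi(f=1),\pi(f=0)\}\le\Xi\,\mathcal E(f),\qquad\Xi=Cp^5(16e)^me^{\chi+\Gamma_m}. \tag{8}$$

**From (8) to the spectral gap.** We use Maz'ya's truncation argument. Let $f\ge0$ with $\pi(f=0)\ge1/2$, and put $f_k=\min\{1,(2^{-k}f-1)_+\}$ for $k\in\mathbb Z$. Then $f=\sum_k2^kf_k$, and the increments of all the $f_k$ along an edge have the same sign. Hence $\sum_k4^k\mathcal E(f_k)\le\mathcal E(f)$. Applying (8) to each $f_k$,
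$$\mathbb E_\pi f^2\le\sum_k4^{k+2}\pi(f\ge2^{k+1})\le16\,\Xi\,\mathcal E(f).$$
For a general $f$, subtract a median and apply this to the positive and negative parts. This gives $\operatorname{Var}_\pi f\le16\,\Xi\,\mathcal E(f)$, so $1/\mathsf{Gap}\le16\,\Xi$. ∎

### A.2 Proof of the Worst-Case Mixing Time (Theorem 2)

Put $k_0=\sqrt{B/\ell}$. Since $\Gamma/\ell=k_0^2/(2s)+(2-\sqrt2)k_0\to\infty$, we have $k_0\to\infty$. In particular $\Gamma/B\to0$, so $R/\Gamma\to\infty$ when $K,r,x_{\max}$ are fixed.

**Upper bounds.** Let $L=\min\{k_0^{1/7},\ell^{1/2}\}$ and $m=\min\{s,\lceil Lk_0\rceil\}$. Both tend to infinity. The quantities $m^{3/4}\ell$ and $m$ are $o(k_0\ell)$, and hence $o(\Gamma)$. If $m<s$, then $B/m\le\sqrt{B\ell}/L=o(\Gamma)$. Theorem 1 and (3) thus give $\log\tau^*\le(1+o(1))\Gamma$.

For $H\equiv0$, the chain is the lazy Bernoulli–Laplace walk. Its gap is $p/\{2s(p-s)\}\ge1/(2s)$ (Diaconis and Shahshahani, 1987). In general, $\operatorname{Var}_\pi f\le\max(\pi/U)\operatorname{Var}_Uf$, while $\mathcal E(f)$ is at least $\min(\pi/U)$ times the Dirichlet form of that walk. Hence $\mathsf{Gap}\ge e^{-R}/(2s)$, and $\log\tau^*\le(1+o(1))R$.

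**A slowly mixing dataset.** Assume that $R/\Gamma\to\infty$. Define
$$\psi(B)=\min_{0<x\le s}(x\ell+B/x).$$
Then $\psi(B)=O(\Gamma)$ and $\psi'(B)=\max\{1/s,\sqrt{\ell/B}\}$. Integrating from $B/2$ to $B$,

$$\psi(B)-\psi(B/2)\ge\max\{B/(2s),\,(2-\sqrt2)\sqrt{B\ell}\}. \tag{9}$$

The minimizer for $\psi(B/2)$ is $k_1=\min\{s,\sqrt{B/(2\ell)}\}$, which tends to infinity. Let $k\le k_1$ be the largest order of a Hadamard matrix. Paley's construction gives the order $P+1$ for each prime $P\equiv3\pmod 4$, so $k=(1-o(1))k_1$. It follows that $B/k\asymp\Gamma$, $k\ell=O(\Gamma)$ and $k=o(\Gamma)$.

Let $\alpha^2=\min\{k^{-1/2},R/B\}$. Then $\alpha\to0$ and $\alpha^2k\to\infty$. Normalize the Hadamard matrix to have first row $\mathbf 1$. For each of its other rows $h$ and each pair of signs $\sigma,\sigma'$, form the record
$$\tilde x=\big(\alpha\mathbf 1+(1-\alpha)\sigma h,\ \ \alpha\mathbf 1+(1-\alpha)\sigma'h,\ \ 0,\dots,0\big),\qquad\tilde y=\alpha\sqrt{B/R}.$$
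All entries lie in $[-1,1]$. Repeat these $4(k-1)=o(n)$ records as often as possible, and set the remaining records to zero.

Let $v,v'\in\mathbb R^k$ be the first two blocks of $\theta$, with coordinate sums $t,t'$. Orthogonality gives
$$Q(\theta)=B'\Big\{\frac{(1-t-t')^2}\nu+\|v\|_2^2-\frac{t^2}k+\|v'\|_2^2-\frac{t'^2}k\Big\},$$
where $B'=(1+o(1))B$ and $\nu=(1+o(1))\alpha^{-2}=o(k)$.

Let $i,i'$ be the numbers of columns that $\gamma$ takes from the two blocks. Put $A=\{i>i'\}$, so that $\pi(A)\le1/2$ by symmetry. If $i=k$, then $H(\gamma)=0$. By (4),

$$Z\pi(A)\ge u_k-u_{2k}\ge\tfrac12e^{-k(\ell+1)}. \tag{10}$$

For $\gamma\in A$ and $\theta$ supported on $\gamma$, we have $\|v\|_2^2\ge t^2/i$ and $\|v'\|_2^2\ge t'^2/i$. With $b=1/i-1/k$, this gives
$$\frac{H(\gamma)}{B'}\ge\min_x\Big\{\frac{(1-x)^2}\nu+\frac{bx^2}2\Big\}=\frac b{2+\nu b}\ge\frac1{2i+\nu}-\frac1{2k}.$$
On $\partial A$ we have $2i\le j+2$, where $j=i+i'\le s$. Also $U(i+i'=j)\le\binom{2k}je^{-j\ell}$. Therefore
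$$Z\pi(\partial A)\le4^k\exp\Big\{\frac{B'}{2k}-\min_{0\le j\le s}\Big(j\ell+\frac{B'}{j+\nu+2}\Big)\Big\}.$$
The substitution $x=s(j+\nu+2)/(s+\nu+2)\in(0,s]$ shows that the minimum is at least $\psi(B)-o(\Gamma)$, because $\nu+2=o(k)$. Combining this with (3) and (10),
$$\log\tau^*\ge\psi(B)-\frac B{2k}-k\ell-o(\Gamma)=\psi(B)-\psi(B/2)-o(\Gamma).$$
Together with (9), this proves part (b).

**Lower bound in part (a).** Suppose that $\log\tau^*=o(\min\{R,\Gamma\})$ along a subsequence. Choose $\Gamma_0$ with
$$\log\tau^*+\log(p+n\varepsilon)\ll\Gamma_0\ll\min\{R,\Gamma\}.$$
Let $B_0\le B$ be the value for which (2) gives $\Gamma_0$. Carry out the construction above with $B_0$ in place of $B$, and multiply its columns by $\sqrt{B_0/B}$. This gives an admissible dataset for the original parameters with the same function $Q$. Hence $\log\tau^*\ge(1/2-o(1))\Gamma_0$, a contradiction. ∎

### A.3 Proof of Hardness (Theorem 3)

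**The dataset.** Take a formula as in Assumption 2, with $N$ large. Set
$$\alpha=\frac{\delta_0}{19d^2},\qquad D=\lceil\log_2N\rceil,\qquad k=\lceil N/D\rceil,\qquad s=N,\qquad p=N^{1+\lceil20/\alpha\rceil}.$$
Split the clauses into $k$ groups of at most $D$ clauses. Create a *special* column $(g,\sigma)$ for each group $g$ and each $\pm1$ assignment $\sigma$ of its variables that satisfies its clauses. There are at most $8N^4$ special columns. All other columns are zero.

Form a multigraph on the groups. It has one arbitrarily oriented edge $(g,g',v)$ for each variable $v$ and each pair of distinct groups containing $v$. Its degrees are at most $3dD$, so greedy coloring splits its edges into $L=6dD$ matchings.

Fix a Hadamard matrix whose order $h\in[k,2k)$ is a power of two. We use two kinds of blocks, each with $h$ rows.

- For each matching, assign distinct Hadamard columns to its edges. The column $(g,\sigma)$ equals $\sigma(v)$ times the Hadamard column of the edge at $g$, where $v$ is the variable of that edge. It carries an extra minus sign if $g$ is the head of the edge, and it is zero if $g$ is unmatched. The response is zero.
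- In each of $L$ further blocks, assign distinct Hadamard columns to the groups. The column $(g,\sigma)$ equals the one assigned to $g$. The response is the average of these $k$ Hadamard columns.

All entries lie in $[-1,1]$. Repeat these $2hL=O(N)$ rows until $B=n/4$ first reaches $4k^2\ell$. Then $n\asymp N^2/\log N$ and $\sqrt{B\ell}=O(N)$, and the size restrictions in the theorem hold.

Put $\Theta_g=k\sum_\sigma\theta_{g,\sigma}$ and $\Theta_{g,v}=k\sum_\sigma\theta_{g,\sigma}\sigma(v)$. By orthogonality,

$$Q(\theta)=\frac B{2k^2}\Big\{\sum_g(\Theta_g-1)^2+\frac1L\sum_{(g,g',v)}(\Theta_{g,v}-\Theta_{g',v})^2\Big\},\qquad\frac B{2k^2}\ge2\ell. \tag{11}$$

**The test.** Run the sampler. Let $S$ be the set of special columns in its output, and let $n_g$ be the number that belong to group $g$. Give each variable the value prescribed by some group that contains it and has $n_g=1$. If there is no such group, give it an arbitrary value. Accept if this assignment violates fewer than $\delta_0N$ clauses.

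A negative instance is never accepted. Suppose from now on that the formula is satisfiable.

**The sample has low free energy.** A satisfying assignment gives a $k$-set with $H=0$, so $Z\ge e^{-k(\ell+1)}$ by (4). Put $\Phi(S)=H(S)+\ell|S|$. Under $\pi$, a given $S$ has probability at most $e^{k(\ell+1)-\Phi(S)}$.

If $\Phi(S)>(1+\alpha)k\ell$, then $\Phi(S)\ge(1+\alpha/2)k\ell+\alpha\ell|S|/4$. Since $e^{-\alpha\ell/4}\le N^{-5}$,
$$\pi\big(\Phi(S)>(1+\alpha)k\ell\big)\le e^{k-\alpha k\ell/2}(1+N^{-5})^{8N^4}=o(1).$$

**Decoding.** Suppose that $\Phi(S)\le(1+\alpha)k\ell$, and let $\theta$ attain $H(S)$. By (11),
$$\sum_g\{n_g-1+2(\Theta_g-1)^2\}+\frac2L\sum_{(g,g',v)}(\Theta_{g,v}-\Theta_{g',v})^2\le\alpha k.$$
Every summand is nonnegative, because $n_g=0$ forces $\Theta_g=0$.

Call $g$ *good* if $n_g=1$ and $\Theta_g\ge1/2$. Every other group contributes at least $1/2$, so there are at most $2\alpha k$ of them. An edge whose ends are good and disagree on its variable contributes at least $2/L$, so there are at most $\alpha kL/2$ such edges.

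These groups and edges involve at most $(6+3d)\alpha kD\le18d\alpha N$ variables. A clause containing none of these variables is satisfied. Thus at most $18d^2\alpha N<\delta_0N$ clauses are violated.

The test therefore accepts with probability at least $3/4-o(1)$. It runs in time $\operatorname{poly}(N)e^{O(cN)}$, which contradicts Assumption 2 for small $c$. ∎

## B Proof of Auxiliary Results

### B.1 Proof of Lemma 2

Let $\rho_j=\mu(j\in\gamma\mid\gamma\cap[j-1])$, and define $c_j$ by $e^{c_j}=\max\{1,\rho_j/(4q)\}$. Then $c_j\in[0,\ell]$. Given $\gamma\cap[j-1]$, the mean of $\mathbb 1(j\in\gamma)e^{-c_j}$ is $\min\{\rho_j,4q\}$. Successive conditioning proves (a).

For (b), let $Y_j=(qe^{c_j}/\rho_j)^{1/2}$ if $j\in\gamma$, and $Y_j=\{(1-q)/(1-\rho_j)\}^{1/2}$ otherwise. The conditional mean of $Y_j$ is
$$\sqrt{\rho_jqe^{c_j}}+\sqrt{(1-\rho_j)(1-q)}.$$
If $c_j=0$, this is at most $1$ by the Cauchy–Schwarz inequality. Otherwise it is at most $\rho_j/2+\sqrt{1-\rho_j}\le1$. By Markov's inequality, with probability at least $1/2$,
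$$\frac{e^{c(\gamma)}q^s(1-q)^{p-s}}{\mu(\gamma)}=\prod_jY_j^2\le4.$$
Finally, $q^s(1-q)^{p-s}\ge U(\gamma)/(p+1)$, because $s$ is a mode of the $\operatorname{Binomial}(p,q)$ distribution. ∎

### B.2 Proof of Lemma 3

We have $\mathbb E[\omega\,\bar g(S)]=\mathbb E_U[g\phi]$, where $\phi(\gamma)=\mathbb E[\omega\mathbb 1(S\subset\gamma)/u_{|S|}]$. Let $(S',\omega')$ be an independent copy of $(S,\omega)$. The ratios $u_{k+1}/u_k$ are nonincreasing, so $u_{|S\cup S'|}u_{|S\cap S'|}\le u_{|S|}u_{|S'|}$. Using also $2\omega\omega'\le\omega^2+\omega'^2$ and symmetry,
$$\|\phi\|^2=\mathbb E\frac{\omega\omega'u_{|S\cup S'|}}{u_{|S|}u_{|S'|}}\le\mathbb E\frac{\omega^2}{u_{|S\cap S'|}}\le\mathbb E\sum_{T\subset S'}\frac{\omega^2\mathbb 1(T\subset S)}{u_{|T|}}\le2^m\Lambda.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### B.3 Proof of Lemma 4

Duplicating a column or changing its sign does not affect $H$. We may therefore assume that $S$ and $S'$ are disjoint, and that $H(S)$ and $H(S')$ are attained by nonnegative vectors. For $j\in S\cup S'$, write $\theta_j$ for the corresponding coefficient and $c_j$ for the price. Put
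$$E_0=\max\{H(S)+c(S),H(S')+c(S')\},\qquad\delta=m^{-1/4},\qquad N=\lceil2/\delta\rceil,\qquad\lambda=\frac1{(1-\delta)m}.$$

**Step 1: a fractional path.** For $t\in[0,1]$, let $t_j=1-t$ on $S$ and $t_j=t$ on $S'$. Define
$$x_j=\sqrt{c_j/B},\qquad w_j=\max\{\lambda,x_j\},\qquad v_j(t)=t_j\theta_j,\qquad z_j(t)=\min\{1,v_j(t)/w_j\}.$$
With the convention $0/0=0$, put
$$\Psi(v,z)=Q(v)+\sum_j\{B(v_j^2/z_j-v_j^2)+c_jz_j\}.$$
We claim that, for each $j$,

$$v_j^2/z_j-v_j^2+x_j^2(z_j-t_j)\le\lambda^2/4+2v_jx_j(1-\sqrt{t_j}). \tag{12}$$

Drop the index $j$. If $z=1$, then $v\ge x$, and the left side is $x^2(1-t)\le2vx(1-\sqrt t)$. If $z<1$, put $b=(w-x)^2/w$. Then (12) is equivalent to
$$v(b+2x\sqrt t)\le v^2+tx^2+\lambda^2/4.$$
The right side is at least $v\sqrt{4tx^2+\lambda^2}$. This suffices, because
$$(b+2x\sqrt t)^2-4tx^2\le b(b+4x)=(w^2-x^2)^2/w^2\le\lambda^2.$$

Now sum (12) over the at most $2m$ indices, and use the convexity of $Q$. Since $2\{1-t^{3/2}-(1-t)^{3/2}\}\le2-\sqrt2$, we get

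$$\Psi(v(t),z(t))\le E_1:=E_0+Bm\lambda^2/2+(2-\sqrt2)\sqrt{B\ell}. \tag{13}$$

Define $(v^i,z^i)$ for $0\le i\le3N$ in three phases of $N$ equal steps.

1. Keep $v=v(0)$, and move $z$ linearly from $\mathbf 1_S$ to $z(0)$.
2. Follow $(v(t),z(t))$ from $t=0$ to $t=1$.
3. Keep $v=v(1)$, and move $z$ linearly from $z(1)$ to $\mathbf 1_{S'}$.

The function $\Psi$ is convex in $z$ and is at most $E_0$ at $i=0$ and $i=3N$. So (13) gives $\Psi(v^i,z^i)\le E_1$ for all $i$. The construction has four further properties.

- The entry $z_j^i$ is nonincreasing in $i$ for $j\in S$, and nondecreasing for $j\in S'$.
- The sums of $z^i$ over $S$ and over $S'$ each change by at most $m/N\le\delta m/2$ per step.
- In the second phase, $\sum_jz_j^i\le1/\lambda=(1-\delta)m$.
- The ratio $\omega_j^i=v_j^i/z_j^i$ is at most $w_*=\max\{\lambda,\sqrt{\ell/B}\}$ whenever $z_j^i<1$.

**Step 2: rounding all points at once.** Let $M=3N+1\le10/\delta$ and $\alpha=32M/(\delta m)$. For $m_0$ large, $\alpha\le1$ and $\delta\le1/2$.

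Let $\mathcal P$ be the polytope of arrays $\xi=(\xi_j^i)$ with entries in $[0,1]$ that satisfy the following conditions. They have the same monotonicity in $i$ as $z$. They agree with $z$ wherever $z_j^i\in\{0,1\}$. For every $i$,

$$\sum_{j\in S}\xi_j^i=\sum_{j\in S}z_j^i,\qquad\sum_{j\in S'}\xi_j^i=\sum_{j\in S'}z_j^i,\qquad\sum_j\omega_j^i\xi_j^i=\sum_jv_j^i. \tag{14}$$

Define
$$F_i(\xi)=Q\big((\omega_j^i\xi_j^i)_j\big)+\sum_jc_j\xi_j^i+B\sum_j(\omega_j^i)^2\xi_j^i(1-\xi_j^i)+\alpha Bw_*^2\sum_{h,j}\xi_j^h(1-\xi_j^h).$$
We have $z\in\mathcal P$ and $F_i(z)\le\Psi(v^i,z^i)+\alpha Bw_*^2Mm/2$. Let $\xi$ minimize $\sum_ie^{F_i}$ over $\mathcal P$. Then, for every $i$,

$$F_i(\xi)\le E_1+\alpha Bw_*^2Mm/2+\log M\le E_1+Cm^{-1/4}(B/m+m\ell). \tag{15}$$

Here we used $\alpha Mm\le Cm^{3/4}$, $Bw_*^2\le4B/m^2+\ell$ and $\ell\ge1$.

We next show that $\xi$ is nearly integral. A *block* is an index $j$ together with a maximal interval of values of $i$ on which $\xi_j^i$ is constant and lies in $(0,1)$. Let $d$ be the number of blocks. Adding a sufficiently small number to each block preserves all the conditions defining $\mathcal P$, except possibly (14).

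Identify these perturbations with $\mathbb R^d$. Let $\mathcal V$ be the subspace that preserves (14) and on which all $M$ differentials $dF_i(\xi)$ vanish. Its codimension is at most $4M$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

In these coordinates, $\nabla^2F_i=2B(G_i-D_i-\alpha w_*^2J)$, where:

- $G_i$ is the Gram matrix of the vectors $\omega_j^ia_j$ for blocks whose interval contains $i$, and of zero vectors for the other blocks;
- $D_i$ is diagonal, with the corresponding entries $(\omega_j^i)^2$ or $0$;
- $J\succeq I$ is the diagonal matrix of block lengths.

We have $\operatorname{tr}(\Pi G_i)\le\operatorname{tr}G_i\le\operatorname{tr}D_i$. Also $0\preceq D_i\preceq w_*^2I$, because $z_j^i<1$ on every block. Hence
$$\frac{\operatorname{tr}(\Pi\nabla^2F_i)}{2B}\le\operatorname{tr}\{(I-\Pi)D_i\}-\alpha w_*^2\operatorname{tr}\Pi\le w_*^2\{4M-\alpha(d-4M)\}.$$
On $\mathcal V$, the Hessian of $\sum_ie^{F_i}$ equals $\sum_ie^{F_i}\nabla^2F_i$. By minimality it is positive semidefinite there. The last bound therefore cannot be negative, and
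$$d\le4M(1+1/\alpha)\le8M/\alpha=\delta m/4.$$

**Step 3: the path.** Let $T_i=\{j:\xi_j^i>0\}$, so that $T_0=S$ and $T_{3N}=S'$. By (14), the vector $(\omega_j^i\xi_j^i)_j$ is feasible for $H(T_i)$. At most $d$ entries of $\xi^i$ are fractional, so
$$H(T_i)+c(T_i)\le F_i(\xi)+\delta m\ell/4,\qquad|T_i|\le\sum_jz_j^i+\delta m/4.$$
By monotonicity and (14), each of $T_{i+1}\setminus T_i$ and $T_i\setminus T_{i+1}$ has at most $\delta m/2+d\le3\delta m/4$ elements.

Pass from $T_i$ to $T_{i+1}$ one element at a time, making all additions before any deletion. Every set visited is $T_i$ or $T_{i+1}$ together with at most $3\delta m/4$ further elements. Its value of $H+c$ is thus at most $\max_iF_i(\xi)+\delta m\ell$. By (13) and (15), this is at most $E_0+\Gamma_m$.

In the second phase, each such set has size at most $(1-\delta)m+\delta m=m$. In the other phases it is a subset of $S$ or of $S'$. Each index moves exactly once, so there are at most $2m$ steps, and we repeat the last set if there are fewer. ∎

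### B.4 Proof of Lemma 1

Let $\theta$ attain $H(S)$. Draw $m$ independent vectors, each equal to $\operatorname{sign}(\theta_j)e_j$ with probability $|\theta_j|$ and to zero with the remaining probability. Their average $\hat\theta$ is feasible, is $m$-sparse and has mean $\theta$. Hence
$$\mathbb EQ(\hat\theta)=Q(\theta)+B\,\mathbb E\Big\|\sum_j(\hat\theta_j-\theta_j)a_j\Big\|_2^2\le Q(\theta)+\frac Bm.$$
Take $\kappa$ to be the support of a realization that meets this bound. ∎

### B.5 Proof of Proposition 1

(a) We show that $H(\gamma\setminus\{j\})\le H(\gamma)+B/(s-1)^2$ for some $j\in\gamma$. Let $\theta$ attain $H(\gamma)$. The assertion is immediate if $\theta_j=0$ for some $j\in\gamma$. After sign changes, we may therefore assume that $\theta_j>0$ on $\gamma$.

The vector $\theta^{(j)}=\theta-\frac s{s-1}\theta_j(e_j-\mathbf 1_\gamma/s)$ is feasible for $\gamma\setminus\{j\}$. Small moves from $\theta$ along this line are feasible in both directions, so the derivative of $Q$ along it vanishes. With $\bar a=s^{-1}\sum_{j\in\gamma}a_j$,
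$$Q(\theta^{(j)})-Q(\theta)=B\Big(\frac s{s-1}\Big)^2\theta_j^2\|a_j-\bar a\|_2^2.$$
We have $\sum_j\theta_j\le1$ and $\sum_j\|a_j-\bar a\|_2^2\le s$. So the geometric mean of $\theta_j^2\|a_j-\bar a\|_2^2$ is at most $s^{-2}$, which gives the required $j$.

Each of the $p-s$ other models containing $\gamma\setminus\{j\}$ then has probability at least $\pi(\gamma)e^{-B/(s-1)^2}$, and (a) follows.

(b) Lemma 1 and (4) give $Z\ge\exp\{-H([p])-B/m-m(\ell+1)\}$. The result follows from $\pi(H>h)\le e^{-h}/Z$. ∎

### B.6 Proof of Corollary 1

Take $m=\min\{s,\max\{m_0,\lceil\sqrt{B/\ell}\rceil\}\}$ in Theorem 1. Then $B/m+m\ell\le C(\Gamma+\log p)$, so (3) gives $\tau_\eta\le(p+n\varepsilon)^Ce^{C\Gamma}\log(1/\eta)$. Adding zero records does not change $\pi$, so this bound also covers datasets with fewer than $n$ records.

For neighbors $D,D'$ and any event $E$,
$$\mathbb P_D(\gamma_t\in E)\le\pi_D(E)+\eta\le e^\varepsilon\pi_{D'}(E)+\eta\le e^\varepsilon\,\mathbb P_{D'}(\gamma_t\in E)+(1+e^\varepsilon)\eta.$$
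∎
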